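# When exact prediction is not needed: a short proof of output synchronization for heterogeneous multi-agent systems with communication delays on acyclic graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the output synchronization theorems of Fang, Diagne and Zhu. The setting is a discrete-time heterogeneous linear multi-agent system with known constant communication delays on a directed acyclic graph rooted at the leader. The agents are stabilizable and detectable, their regulator equations are solvable, and the coupling gain satisfies the original spectral condition. The original proof first shows that the transmitted predictions become exact, and then reduces the network to a delay-free one. We compare every prediction with the leader's trajectory instead. One identity and an induction over the agents then give exponential synchronization, under both state feedback and dynamic output feedback. Finite-time exactness is not used, and we recover it separately in a few lines. We also determine when an admissible coupling gain exists, which is not always the case for an exponentially unstable leader.

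**Keywords:** Output synchronization; communication delays; distributed observers; predictor feedback.

## 1 Introduction

### 1.1 On predictors and exact delay compensation

**From plant delays to network delays.** Predictor feedback goes back to Smith [8] and, in state-space form, to work such as Artstein's [2]. The controller runs a model forward across the delay, using inputs that it has already chosen. In a network this is harder, because the future of one agent depends on messages that have not yet arrived.

**The outflow predictor.** Fang, Diagne and Zhu [3] overcome this on acyclic graphs. Each agent sends a window of predicted observer states, long enough for its receivers to compute their own windows. Their main results [3, Theorems 1 and 2] state that the resulting controllers synchronize the outputs.

### 1.2 Synchronization of heterogeneous multi-agent systems

**Without delays.** Su and Huang [9] combine a distributed observer of the leader with the regulator equations of Francis [4]. Discrete-time versions appear in [6,13]. It is well known that an acyclic graph makes such closed loops triangular; see [5, Corollary 2] for a recent instance.

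**With delays.** Distributed observers that tolerate communication delays are studied in [1,7,12]. A standard device there is to advance an old estimate through the leader's model. Tan and Liu [10] instead compensate for the delay by multi-step prediction.

**The existing proof.** The only proof of the theorems of [3] that we know of is the original one. Its Lemma 1 expands the future observer states and the predictors into convolution sums, and shows by induction that their difference vanishes after a longest-path time. Its Lemma 2 uses a second path argument to find a time after which the whole network is delay-free. It then bounds the preceding transient and analyzes a stacked error system with Kronecker products. The regulator equations finish the proof.

### 1.3 Contributions

- **Synchronization from one identity.** Under the assumptions of [3], including its gain condition (11), identity (12) replaces both of those lemmas. The leader's trajectory satisfies every agent's prediction recursion, so deviations from that trajectory form a stable cascade. No exactness, settling time, transient estimate or stacked system is needed. The last step, from observers to outputs, is the standard one [4,6,9], and we include it in full.

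- **Exactness as a separate fact.** Writing the design as a single recursion reduces [3, Lemma 1] to the uniqueness of solutions of that recursion.

- **Scope.** We show exactly when (11) can be met. We also show that the proof applies to shortened messages, for which the predictions may never become exact.

Section 2 sets up the problem, and Section 3 recalls the design and rewrites it. Section 4 treats the observers and Section 5 the controllers. Section 6 discusses scope, and Section 7 concludes. The complete proof of the main theorems consists of Sections 3.2, 4.1 and 5.

**Notation.** The spectral radius of a square matrix $M$ is $\rho(M)$, and $M$ is Schur if $\rho(M)<1$. A sequence $f$ *decays* if $|f(k)|=O(\gamma^k)$ for some $\gamma\in(0,1)$. Decay is preserved by finite sums, time shifts, multiplication by constant matrices, and changes to finitely many terms.

**Graphs.** The graph $\mathcal G$ has nodes $0,\dots,N$. An edge $(j,i)$ carries messages from $j$ to $i$. It has a weight $a_{i,j}>0$ and a known constant integer delay $\tau_{j,i}\ge1$. We write $\mathcal N_i$ for the set of nodes that send to $i$, $d_i=\sum_{j\in\mathcal N_i}a_{i,j}$ for the in-degree, and $\tau_{\max}$ for the largest delay.

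## 2 Problem statement

Agent $i\in\{1,\dots,N\}$ has the dynamics

$$x_i(k+1)=A_ix_i(k)+B_iu_i(k),\qquad y_i(k)=C_ix_i(k),\tag{1}$$

with $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{m_i}$ and $y_i\in\mathbb R^p$. Node $0$ is the leader, or exosystem,

$$\upsilon(k+1)=S\upsilon(k),\qquad \upsilon(k)\in\mathbb R^q.\tag{2}$$

The reference output is $-F\upsilon$, where $F\in\mathbb R^{p\times q}$.

**Assumption 1.** The graph $\mathcal G$ is acyclic and every agent is reachable from node $0$. The nodes are numbered so that $j<i$ for every edge $(j,i)$.

**Assumption 2.** Each $(A_i,B_i)$ is stabilizable and each $(C_i,A_i)$ is detectable.

**Assumption 3.** For each agent there are matrices $X_i,U_i$ with

$$X_iS=A_iX_i+B_iU_i,\qquad C_iX_i+F=0.\tag{3}$$

The setting of [3] also requires all the edges $(i-1,i)$ to be present, which we do not need. The goal is *output synchronization*: $y_i(k)-y_j(k)\to0$ for all agents $i,j$ and all initial conditions.

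## 3 Distributed observer and predictors

### 3.1 The design of Fang, Diagne and Zhu

**Definition 1 (Prediction horizon).** Let $H_i$ be the maximum of $\sum_{e\in\pi}(\tau_e-1)$ over all directed paths $\pi$ that start at $i$, including the path with no edges.

In the setting of [3], every path extends to node $N$ without lowering this sum, so $H_i$ is the horizon called $w_{i,N}$ there. Prefixing an edge $(i,r)$ to a path from $r$ gives

$$H_i\ge\tau_{i,r}-1+H_r.\tag{4}$$

Node $i$ keeps an estimate $\xi_i\in\mathbb R^q$ of $\upsilon$, with $\xi_0=\upsilon$. At time $k$ it sends vectors $\Xi_{i,r,s}(k)$, $0\le s\le H_r$, along each edge $(i,r)$. These vectors are zero for $k<0$. Fix a coupling gain $\beta\in\mathbb R$ and put $\hat S_i=(1-\beta d_i)S$. The messages that reach node $i$ at time $k$ enter through

$$g_{i,h}(k)=\beta S\sum_{j\in\mathcal N_i}a_{i,j}\,\Xi_{j,i,h}(k-\tau_{j,i}),\qquad 0\le h\le H_i.\tag{5}$$

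For $k\ge0$, the distributed observer, predictor and distributed predictor of [3, Section 3.2] are, respectively,

$$\xi_i(k+1)=\hat S_i\xi_i(k)+g_{i,0}(k),\tag{6}$$

$$\Xi_{i,r,0}(k)=\hat S_i^{\tau_{i,r}}\xi_i(k)+\sum_{h=0}^{\tau_{i,r}-1}\hat S_i^{\tau_{i,r}-1-h}g_{i,h}(k),\tag{7}$$

$$\Xi_{i,r,s}(k)=\hat S_i\,\Xi_{i,r,s-1}(k)+g_{i,\tau_{i,r}+s-1}(k),\qquad 1\le s\le H_r.\tag{8}$$

By (4), every $g_{i,h}$ used here has $h\le H_i$.

The formulas include the leader. For $i=0$ we have $\hat S_0=S$ and $g_{0,h}=0$. Thus (6) is (2), and $\Xi_{0,r,s}(k)=S^{\tau_{0,r}+s}\upsilon(k)$ is the signal called $\Upsilon_{r,s}(k)$ in [3].

### 3.2 The design as a single recursion

For each time $k\ge0$, define the *forecast* of node $i$ by

$$z_{i,0}(k)=\xi_i(k),\qquad z_{i,h+1}(k)=\hat S_iz_{i,h}(k)+g_{i,h}(k),\quad 0\le h\le H_i.\tag{9}$$

This is the usual forward iteration of predictive control. Equation (6) is its first step, (7) is the result of its first $\tau_{i,r}$ steps, and (8) continues it. Hence

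$$\xi_i(k+1)=z_{i,1}(k),\qquad \Xi_{i,r,s}(k)=z_{i,\tau_{i,r}+s}(k).\tag{10}$$

## 4 Observer consensus and exact compensation

### 4.1 Consensus of the observers

The gain condition is

$$\rho(S)\max_{1\le i\le N}|1-\beta d_i|<1,\tag{11}$$

which says that $\hat S_1,\dots,\hat S_N$ are Schur. In [3] it is written $\rho(S)\rho(I_N-\beta(\mathcal H+\mathcal D_0))<1$, where $\mathcal H+\mathcal D_0$ is the graph Laplacian without the leader's row and column. That matrix is triangular with diagonal $d_1,\dots,d_N$, so the two conditions coincide.

We use one standard fact (compare [6, Lemma 1]).

**Lemma 1.** *If $M$ is Schur and $f(k)=x(k+1)-Mx(k)$ decays, then $x$ decays.*

**Proof.** Choose $c>0$ and $\gamma\in(0,1)$ with $\|M^k\|\le c\gamma^k$ and $|f(k)|\le c\gamma^k$ for all $k\ge 0$. Since $x(k)=M^kx(0)+\sum_{\ell=0}^{k-1}M^{k-1-\ell}f(\ell)$, we have $|x(k)|\le c\gamma^k|x(0)|+c^2k\gamma^{k-1}$, which decays. $\square$

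**Lemma 2.** *Let Assumption 1 and (11) hold. Then $\xi_i-\upsilon$ decays for every $i$ and all initial conditions.*

**Proof.** We prove by induction on $i$ that all the errors

$$\varepsilon_{i,h}(k)=z_{i,h}(k)-\upsilon(k+h),\qquad 0\le h\le H_i+1,$$

decay. For $i=0$ they vanish. Let $i\ge1$. Since $S=\hat S_i+\beta d_iS$,

$$\upsilon(k+h+1)=\hat S_i\upsilon(k+h)+\beta S\sum_{j\in\mathcal N_i}a_{i,j}\,\upsilon(k+h).$$

Subtract this from (9), and use (5) and (10). For $k\ge\tau_{\max}$ and $0\le h\le H_i$, we obtain

$$\varepsilon_{i,h+1}(k)-\hat S_i\,\varepsilon_{i,h}(k)=\beta S\sum_{j\in\mathcal N_i}a_{i,j}\,\varepsilon_{j,\tau_{j,i}+h}(k-\tau_{j,i}).\tag{12}$$

The right-hand side involves only nodes $j<i$, so it decays.

By (10), $\varepsilon_{i,1}(k)=\varepsilon_{i,0}(k+1)$. Thus (12) with $h=0$ and Lemma 1 show that $\varepsilon_{i,0}=\xi_i-\upsilon$ decays. Then (12) shows, one after another, that $\varepsilon_{i,1},\dots,\varepsilon_{i,H_i+1}$ decay. $\square$

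**Remark 1.** In [3], a prediction is measured against the sender's future state $\xi_i(k+h)$. That state depends on messages still to come, so those messages must be matched with the ones already received. The target $\upsilon(k+h)$ is common to all nodes and depends on no message. This is why the matching step disappears.

### 4.2 Exactness of the predictors

The next statement is [3, Lemma 1]. Nothing else in this paper relies on it. Put $T_0=0$ and $T_i=\max_{j\in\mathcal N_i}(T_j+\tau_{j,i})$, so that $T_i$ is the largest total delay of a path from $0$ to $i$.

**Lemma 3.** *Let Assumption 1 hold, and let $\beta$ be arbitrary. For every edge $(i,r)$, every $0\le s\le H_r$ and every $k\ge T_i$,*

$$\Xi_{i,r,s}(k)=\xi_i(k+\tau_{i,r}+s)=\Xi_{i,r,0}(k+s).$$

**Proof.** As in [3], we use induction on $i\ge0$. Assume the statement for all senders $j<i$. For every $k\ge T_i$ and $j\in\mathcal N_i$ we have $k-\tau_{j,i}\ge T_j$, so (5) gives

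$$g_{i,h}(k)=g_{i,0}(k+h),\qquad 0\le h\le H_i.$$

By (6) and (9), the sequences $h\mapsto z_{i,h}(k)$ and $h\mapsto\xi_i(k+h)$ then obey the same recursion from the same initial value. They therefore agree for $h\le H_i+1$, and (10) gives the first equality. The second equality is the first one at time $k+s$ with index $0$. $\square$

## 5 Distributed control

### 5.1 State feedback

The controller of [3] is

$$u_i(k)=K_{x_i}x_i(k)+K_{\xi_i}\xi_i(k),\qquad K_{\xi_i}=U_i-K_{x_i}X_i.\tag{13}$$

**Theorem 1** ([3, Theorem 1])**.** *Let Assumptions 1–3 hold, and let $\beta$ satisfy (11). There are gains $K_{x_i}$ for which every $A_i+B_iK_{x_i}$ is Schur. For any such gains, any delays and any initial conditions, the closed loop (1), (2), (5)–(8), (13) makes every $y_i+F\upsilon$ decay. In particular, the outputs synchronize exponentially.*

**Proof.** The gains exist by stabilizability. Put $M_i=A_i+B_iK_{x_i}$ and $\tilde x_i=x_i-X_i\upsilon$. The first equation in (3) reads $X_iS=M_iX_i+B_iK_{\xi_i}$. Hence

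$$\tilde x_i(k+1)-M_i\tilde x_i(k)=B_iK_{\xi_i}\bigl(\xi_i(k)-\upsilon(k)\bigr).\tag{14}$$

The right-hand side decays by Lemma 2, so $\tilde x_i$ decays by Lemma 1. By the second equation in (3), $y_i+F\upsilon=C_i\tilde x_i$ decays. So does $y_i-y_j=C_i\tilde x_i-C_j\tilde x_j$. $\square$

### 5.2 Dynamic output feedback

When only $y_i$ is measured, the controller of [3] is

$$\hat x_i(k+1)=A_i\hat x_i(k)+B_iu_i(k)+L_i\bigl(y_i(k)-C_i\hat x_i(k)\bigr),\tag{15}$$

$$u_i(k)=K_{x_i}\hat x_i(k)+K_{\xi_i}\xi_i(k).\tag{16}$$

**Theorem 2** ([3, Theorem 2])**.** *Let Assumptions 1–3 and (11) hold, and take $K_{x_i},K_{\xi_i}$ as in Theorem 1. There are gains $L_i$ for which every $A_i-L_iC_i$ is Schur. For any such gains, the conclusion of Theorem 1 holds with (15)–(16) in place of (13).*

**Proof.** The gains exist by detectability. The error $\breve x_i=x_i-\hat x_i$ satisfies $\breve x_i(k+1)=(A_i-L_iC_i)\breve x_i(k)$, so it decays. The only change to the preceding proof is the additional decaying term $-B_iK_{x_i}\breve x_i(k)$ on the right of (14). $\square$

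**Remark 2.** Two points in the wording of [3] need correction. First, it asks that $A_i+L_iC_i$ be Schur, whereas the error matrix of (15) is $A_i-L_iC_i$. Second, its theorems list a gain $\beta$ satisfying (11) among the objects that exist, whereas its proofs take (11) as a hypothesis. Section 6.1 proves this existence whenever it is true and shows that it can fail.

## 6 Scope of the theorems and examples

### 6.1 Existence of the coupling gain

Let $d_{\min}>0$ and $d_{\max}$ be the smallest and largest of $d_1,\dots,d_N$. The following calculation is familiar from the delay-free theory [6,11,13].

**Proposition 1.** *Under Assumption 1, some $\beta\in\mathbb R$ satisfies (11) if and only if*

$$\rho(S)(d_{\max}-d_{\min})<d_{\max}+d_{\min}.\tag{17}$$

*In that case $\beta=2/(d_{\min}+d_{\max})$ does.*

**Proof.** Put $\mu=\max_{1\le i\le N}|1-\beta d_i|$. Then

$$d_{\max}-d_{\min}=d_{\max}(1-\beta d_{\min})-d_{\min}(1-\beta d_{\max})\le(d_{\max}+d_{\min})\mu,$$

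with equality for the stated $\beta$. So the least value of $\mu$ is $(d_{\max}-d_{\min})/(d_{\max}+d_{\min})$. $\square$

Condition (17) holds whenever $\rho(S)\le1$. It also holds for every $S$ once each agent rescales its weights to make $d_i=1$.

**Example 1.** Take the chain $0\to1\to2$ with $a_{1,0}=1$ and $a_{2,1}=2$. Let $S=3$, $F=-1$, $A_i=0$ and $B_i=C_i=1$. Assumptions 1–3 hold, with $X_i=1$ and $U_i=3$. However, (17) reads $3<3$, so no admissible $\beta$ exists.

### 6.2 Synchronization without exact prediction

Suppose that each edge $(j,i)$ carries only the entries with index $s\le\sigma_{j,i}$, for some fixed $\sigma_{j,i}\in\{0,\dots,H_i\}$. The receiver fills in the rest with the leader's model, in the spirit of [1,7]. That is, for $h>\sigma_{j,i}$ it uses $S^{h-\sigma_{j,i}}\Xi_{j,i,\sigma_{j,i}}$ in place of $\Xi_{j,i,h}$ in (5).

**Corollary 1.** *Under their stated hypotheses, Theorems 1 and 2 remain true for these shortened messages.*

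**Proof.** Equations (9) and (10) do not depend on how $g_{i,h}$ is formed. Write $\sigma=\sigma_{j,i}$. For $h>\sigma$ we have $\upsilon(k+h)=S^{h-\sigma}\upsilon(k+\sigma)$, so the term $\varepsilon_{j,\tau_{j,i}+h}$ in (12) becomes $S^{h-\sigma}\varepsilon_{j,\tau_{j,i}+\sigma}$. This still decays by the induction hypothesis, and the rest of the argument is unchanged. $\square$

**Example 2.** Take the chain $0\to1\to2\to3$ with unit weights, all delays equal to $2$, and all $\sigma_{j,i}=0$. Let $S=1$, $\beta=1/2$, $\upsilon(0)=0$ and $\xi_1(0)=1$. Then $\Xi_{1,2,0}(k)=2^{-k-2}$. For $k\ge2$ this gives $g_{2,0}(k)=g_{2,1}(k)=2^{-k-1}$, and hence

$$\Xi_{2,3,0}(k)-\xi_2(k+2)=g_{2,1}(k)-g_{2,0}(k+1)=2^{-k-2}\ne0.$$

The prediction is inexact at every time $k\ge2$. Yet (11) holds, so Corollary 1 gives synchronization for any agents that satisfy Assumptions 2 and 3.

## 7 Concluding remarks

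On an acyclic graph rooted at the leader, and under the gain condition (11), the observers of [3] converge for two reasons. The leader's trajectory solves each agent's forecast recursion, and each agent is a stable system driven only by earlier nodes. Identity (12) expresses both facts, and output synchronization follows under Assumptions 2 and 3. The full prediction windows provide the additional property of exact compensation in finite time, which synchronization does not require.
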